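# Limits of Bias Correction for Fluid Approximation: The Exact Worst-Case Ratio and an Obstruction to Continuous Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Er and Liu (2025) correct the fluid approximation of a newsvendor network by supplying an arrival-rate profile that makes its capacity decision optimal for the stochastic problem. Such a profile need not exist. We determine how much bias the best profile can leave. Over all networks with $m$ resource pools and $T$ periods, and all bounded demand distributions, the worst-case ratio of its cost to the optimal cost is exactly $1+(m-1)/T$.

We then show that corrected profiles may exist and still admit no good continuous forecast. Suppose that demand depends on $d$ features and that corrected profiles with $\tau\ge2$ periods exist at every feature value. For $\tau\le T<\tau(d+1)$ and any $K$, we construct such a network in which every continuous forecast loses a factor $K$ at some feature value. When lost-demand penalties are high and the optimal capacity is unique and continuous in the features, $\tau(d+1)$ periods allow arbitrarily accurate continuous forecasts. Without high penalties, every even horizon has a counterexample with one feature.

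Our lower bounds hold however ties among fluid optima are broken. Our upper bounds break them favorably, and for almost every cost vector there are no ties.

## 1. Introduction

In the single-item newsvendor problem, planning for one number costs nothing: a deterministic model that is given the critical fractile of demand orders the optimal quantity. Er and Liu (2025) extend this idea to a network with $n$ customer classes, $m$ resource pools and $T$ periods. The capacity vector should solve

$$\min_{b\ge0}\ L(b):=T\,c^\top b+\mathbb E\sum_{t=1}^T\ell(b,D_t),\tag{P1}$$

where $c$ is the per-period capacity cost and $\ell(b,D_t)$ is the least lost-demand cost in period $t$. The fluid approximation instead solves

$$\min_{b\ge0}\ T\,c^\top b+\sum_{t=1}^T\ell(b,\lambda_t)\tag{P2}$$

for a deterministic profile $\lambda=(\lambda_1,\dots,\lambda_T)$. The profile is *decision-corrected* if (P2) returns an optimal solution of (P1). Er and Liu characterize when such a profile exists, construct it from data, and forecast future profiles from past ones. We study two limits of this approach.

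### 1.1. How much bias survives the best correction?

When no corrected profile exists, the algorithm of Er and Liu reports this and stops. A planner committed to (P2) would then want the best available profile. In their single-period counterexample, that profile loses a factor $3/2$. Their results do not say whether the loss can be larger, or how it falls as the horizon grows. Our first question is therefore:

***How far from optimal can the fluid decision be when its input is chosen as well as possible?***

### 1.2. Why continuous forecasts?

Corrected profiles are meant to serve as labels for a prediction model. Linear regression, kernel smoothers with continuous positive kernels, and standard neural networks all produce outputs that vary continuously with their inputs. An existence theorem supplies one label per demand distribution, but does not say that the labels fit together. Our second question is:

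***If a corrected profile exists at every feature value, can a continuous forecast produce good decisions at all of them?***

Our contributions are as follows.

- We show that the worst-case cost ratio of the best profile is exactly $1+(m-1)/T$, for every $m$ and $T$. The lower bound uses unit service rates and i.i.d. demand. The upper bound allows arbitrary rates and dependence, resolves fluid ties favorably, and follows from an inequality valid on every demand path.

- For $T\ge m$ and finitely supported demand, we obtain the slightly larger ratio $T/(T-m+1)$ by linear programming, again with favorable ties.

- We construct networks with $d$ features in which $\tau\ge2$ periods permit exact correction, yet every continuous forecast with $\tau\le T<\tau(d+1)$ periods loses any prescribed factor at some feature value. The threshold $\tau(d+1)$ is sharp when penalties are high and the optimal capacity is unique and continuous. Under general penalties, no threshold depending only on $\tau$ and $d$ exists.

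Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 answer the two questions, and Section 6 concludes. Omitted proofs are in the appendix.

## 2. Literature Review

### 2.1. Point forecasts and synthetic scenarios

**Exact correction.** Newsvendor networks were formulated by Van Mieghem and Rudi (2002), and Harrison and Zeevi (2005) derived a staffing model of the form (P1). Homem-de-Mello et al. (2024) show that one scenario reproduces the optimal decision for a class of two-stage linear programs. Er and Liu (2025), the work closest to ours, show that this can fail in newsvendor networks and characterize the attainable capacities; see also Liu (2026). Schutte et al. (2025) characterize when a one-scenario proxy is suboptimal. To our knowledge, the worst-case loss of the best profile has not been determined.

**Scenario reduction.** A profile can be read as $T$ equally weighted synthetic scenarios. Rujeerapaiboon et al. (2022) bound the Wasserstein error of scenario reduction. Goerigk and Khosravi (2023) give approximation guarantees for reduced robust problems. Our bound concerns the expected cost of the induced decision, and depends on neither the number of original scenarios nor the dimension of demand.

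**Contextual scenarios.** Islip et al. (2025) and Schutte et al. (2025) train neural networks to output a few scenarios. You et al. (2026) use locally shared scenarios with feature-dependent probabilities, and relate their number to an affine dimension. In our setting the weights are fixed and the scenarios move with the features.

### 2.2. Convexification and topological methods

A loss of order $m/T$ for $T\gg m$ is suggested by the Shapley–Folkman lemma (Starr 1969), and Proposition 1 uses the same kind of rounding. That argument gives nothing for $T<m$ and misses the exact constant. Theorem 1 instead combines a variational inequality (Hartman and Stampacchia 1966) with a continuous selection built one dimension at a time, in the spirit of Michael (1956).

Obstructions to continuous output are known in motion planning (Farber 2003) and set prediction (Zhang et al. 2020). Ours uses the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), abbreviated KKM. The matching construction uses the colored covers of dimension theory (Ostrand 1965).

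## 3. Two-Stage Model and Its Prices

### 3.1. Problem setup

We use the model of Er and Liu (2025). Each job $j$ serves one class $i(j)$ and consumes $a_j>0$ units of one pool $h(j)$. Thus the only nonzero entries in column $j$ of the routing and capacity matrices are $R_{i(j)j}=1$ and $A_{h(j)j}=a_j$. Every class and every pool has a job. The network has *unit rates* if all $a_j=1$. Capacity costs satisfy $c>0$, penalties satisfy $p\ge0$, and

$$\ell(b,D)=\min\{p^\top(D-Rx):\ x\ge0,\ Ax\le b,\ Rx\le D\}.$$

Demand is nonnegative and bounded, with arbitrary dependence. Let $L^*$ be the optimal value of (P1), and let $\mathcal S(\lambda)$ be the set of optimal solutions of (P2). The *fluid-correctable set* is

$$\mathcal B_T=\bigcup_{\lambda\in(\mathbb R^n_+)^T}\mathcal S(\lambda).$$

**Definition 1 (Worst-case ratio).** Let $\rho^*(m,T)$ be the supremum of $\inf_{b\in\mathcal B_T}L(b)/L^*$ over all networks with $m$ pools and all bounded demand distributions with $L^*>0$.

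**Remark 1 (Ties).** Like Theorem 3 of Er and Liu, Definition 1 lets the planner choose within $\mathcal S(\lambda)$. For fixed $(A,R,p,T)$ and all $c$ outside finitely many hyperplanes, $\mathcal S(\lambda)$ is a singleton for every $\lambda$, so no choice is involved.

### 3.2. Class prices

Given class prices $q\in\mathbb R^n_+$, one unit of pool $h$ earns at most

$$y_h(q)=\max_{j:\,h(j)=h}q_{i(j)}/a_j .$$

Let $Y=\{y(q):0\le q\le p\}$. This set is compact. It is closed under multiplication by numbers in $[0,1]$, and under the componentwise maximum $\vee$, because $y(q\vee q')=y(q)\vee y(q')$. It is generally not convex.

The next lemma collects standard duality facts. Part (iii) restates the characterization of Er and Liu in terms of class prices.

**Lemma 1 (Duality).**

(i) $\ell(b,D)=\max_{0\le q\le p}\{q^\top D-b^\top y(q)\}$.

(ii) Problem (P2) has the same value as

$$\max\Big\{\sum_t q_t^\top\lambda_t:\ 0\le q_t\le p,\ \ \sum_t y(q_t)\le Tc\Big\}.\tag{D}$$

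If $b\in\mathcal S(\lambda)$ and $b_h>0$, then the constraint of pool $h$ is tight at every optimal solution of (D).

(iii) A vector $b\ge0$ belongs to $\mathcal B_T$ if and only if there are $u_1,\dots,u_T\in Y$ with $\sum_tu_t\le Tc$ and equality in every coordinate where $b_h>0$.

We call the prices behind such $u_1,\dots,u_T$ a *certificate* for $b$. They also certify every nonnegative vector whose support lies in that of $b$. Hence $\mathcal B_T$ is a finite union of closed coordinate cones.

## 4. Residual Bias of the Best Fluid Approximation

We begin with a network in which no profile leads to the purchase of the pool that the stochastic problem needs.

**Example 1 (A flexible pool that is never bought).** Let $n=m\ge2$ and $0<\varepsilon<1$, with unit rates. For $i<m$, pool $i$ serves only class $i$, with $c_i=1$ and $p_i=(m-1)/\varepsilon$. Pool $m$ serves every class and costs $T+\varepsilon$. Class $m$ has penalty $T$.

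In each period, independently, one unit of demand arrives. It belongs to class $m$ with probability $1-\varepsilon$, and to each other class with probability $\varepsilon/(m-1)$. One unit of pool $m$ serves all demand, so $L^*/T\le T+\varepsilon$.

In any feasible solution of (D), the constraint of pool $i$ gives $q_{t,i}\le T$ for $i<m$, and the penalty gives $q_{t,m}\le T$. Therefore $\sum_ty_m(q_t)\le T^2<Tc_m$. By Lemma 1(ii), every $b\in\mathcal B_T$ has $b_m=0$. It follows that

$$L(b)/T=\sum_{i<m}\big[b_i+(1-b_i)^+\big]+(1-\varepsilon)T\ \ge\ m-1+(1-\varepsilon)T .$$

Letting $\varepsilon\to0$ gives $\rho^*(m,T)\ge1+(m-1)/T$. ∎

### 4.1. The exact worst-case ratio

No network is worse than Example 1, however many classes it has.

**Theorem 1 (Exact residual bias).**

**(A)** For every network, every $T\ge1$ and every $b^*\ge0$, there is $b\in\mathcal B_T$ such that, on every demand path,

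$$Tc^\top b+\sum_t\ell(b,D_t)\ \le\ Tc^\top b^*+\sum_t\ell(b^*,D_t)+(m-1)\,c^\top b^*.$$

**(B)** For all $m,T\ge1$,

$$\rho^*(m,T)=1+\frac{m-1}{T}.$$

Part (A) says that the fluid model can match any capacity plan for the price of paying for that plan during $m-1$ extra periods. The profile depends on demand only through $b^*$. By part (B), a ratio of $1+\varepsilon$ can be guaranteed on all $m$-pool networks if and only if $T\ge(m-1)/\varepsilon$. For the dimensions of Er and Liu's experiment, $m=7$ and $T=24$, the worst case is $5/4$.

Approximating the dual prices of (P1) with $T$ periods would make $b^*$ nearly optimal for some fluid problem. That does not prove (A), because the exact fluid optimum could use different pools and perform badly. We therefore let the prices respond to the fluid decision and find a fixed point.

Write $\rho=1+(m-1)/T$, fix $b^*\ne0$, and define

$$\Gamma(b)=\max_{u\in Y}\,(b^*-b)^\top u,\qquad S=\{b\ge0:\ c^\top b\le\rho\,c^\top b^*\}.$$

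By Lemma 1(i),

$$\ell(b,D)\le\ell(b^*,D)+\Gamma(b)\quad\text{for every }D.\tag{1}$$

A maximizer in $\Gamma(b)$ exposes the largest weakness of $b$ relative to $b^*$. Maximizers jump as $b$ moves, and their averages need not lie in $Y$. The main step shows that $T$ periods can absorb these jumps at the price of the factor $\rho$.

**Lemma 2 (Continuous prices).** Let $X$ be a compact subset of the boundary of $S$. Let $\gamma:S\to(0,\infty)$ be continuous, with $\gamma<\Gamma$ on $X$. There are continuous maps $u_1,\dots,u_T:S\to Y$ such that

$$\frac1T\sum_{t=1}^T(\rho b^*-b)^\top u_t(b)\ \ge\ \gamma(b)\qquad\text{for all }b\in X.$$

The boundary of $S$ has dimension $m-1$, so at most $m-1$ changes of maximizer need to overlap. Each change is made one period at a time and uses one period's worth of slack. This produces the term $(m-1)/T$.

### 4.2. Correction method for long horizons

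Our proof of Theorem 1 gives no efficient algorithm. When $T\ge m$, a simple modification of the sample average problem is available.

**Proposition 1 (Inflated costs).** Let $T\ge m$, let demand have finite support, and set $\alpha=T/(T-m+1)$. Let $b$ solve (P1) with $c$ replaced by $\alpha c$. Then, under the original costs, $b\in\mathcal B_T$ and $L(b)\le\alpha L^*$. A profile that induces $b$ can be computed by linear programming.

The excess ratio is $(m-1)/(T-m+1)$. By Theorem 1, this is asymptotically best possible as $T/m\to\infty$.

## 5. Existence of Continuous Decision-Corrected Forecasts

Now let demand depend on a feature vector $\xi$ in the $d$-dimensional simplex

$$\Delta_d=\Big\{(\xi_0,\dots,\xi_d)\ge0:\ \sum_k\xi_k=1\Big\}.$$

Write $L_\xi$ and $L^*_\xi$ for the corresponding objective and optimal value. A *forecast* is a map $\lambda:\Delta_d\to(\mathbb R^n_+)^T$. It may be designed with full knowledge of every demand distribution, so estimation error plays no role.

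**Definition 2 (High penalties).** A network has *high penalties at horizon $T$* if $p_i\ge T\min_{j:\,i(j)=i}a_jc_{h(j)}$ for every class $i$.

This means that losing a customer once costs at least as much as holding the cheapest capacity for that customer throughout the horizon. The baseline experiment of Er and Liu has this property, since it has unit rates, $Tc_h\le80$ and $p_i\ge120$.

### 5.1. Non-existence

**Theorem 2 (Correctable but not continuously forecastable).** Let $\tau\ge2$, $d\ge1$, $T\ge\tau$ and $K\ge1$ be integers. Suppose that either

- **(a)** $T<\tau(d+1)$, or
- **(b)** $T$ is a multiple of $\tau$.

There is a unit-rate network, of size polynomial in $d$, $T$ and $K$, and a family of demand distributions indexed by $\xi\in\Delta_d$, with the following properties.

1. Demand is i.i.d. across periods. It has finitely many outcomes, whose probabilities are fixed and whose values are continuous and piecewise linear in $\xi$.
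2. Problem (P1) has a unique solution $b^*(\xi)$, which is continuous in $\xi$ and independent of the horizon. At each of the horizons $\tau$ and $T$, it is the unique solution of (P2) for some profile.
3. For every continuous $T$-period forecast $\lambda$, there is $\xi$ such that $L_\xi(b)\ge K L^*_\xi$ for all $b\in\mathcal S(\lambda(\xi))$.

In case (a), the network does not depend on $T$ and has high penalties at horizon $\tau(d+1)$.

In the construction, the fluid model buys a valuable flexible pool only if $\tau$ periods are devoted to one of $d+1$ demand patterns. Different regions of the feature space require different patterns, and two patterns cannot share a period. The KKM lemma forces a continuous forecast to carry all $d+1$ patterns at once somewhere. In case (b), every period is needed for the current pattern, so the forecast cannot change patterns at all.

Er and Liu leave the choice among corrected profiles to a tie-breaking rule, and note that this choice affects the stability of forecasting. In the networks above, no rule makes local averaging safe.

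**Corollary 1 (Averaging exact labels).** In the setting of Theorem 2, let any rule assign a decision-corrected $T$-period profile $\hat\lambda(\xi)$ to each $\xi$. For every $\varepsilon>0$, there are points $\xi^0,\dots,\xi^d$ within distance $\varepsilon$ of each other and convex weights $\theta_0,\dots,\theta_d$ with the following property. Every fluid optimum for $\sum_l\theta_l\hat\lambda(\xi^l)$ costs at least $K$ times the optimum at $\sum_l\theta_l\xi^l$.

To see this, interpolate $\hat\lambda$ linearly on a triangulation of mesh at most $\varepsilon$ and apply Theorem 2.

### 5.2. Existence under high penalties

**Theorem 3 (The threshold is sharp).** Let $T\ge\tau(d+1)$, and suppose that the network has high penalties at horizon $T$. Let $b^*:\Delta_d\to\mathcal B_\tau$ be continuous. For every $\varepsilon>0$, there is a continuous $T$-period forecast with

$$(b^*(\xi)-\varepsilon\mathbf 1)^+\in\mathcal S(\lambda(\xi))\qquad\text{for all }\xi.$$

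By Lemma 1(i), $L_\xi$ is Lipschitz in $b$ uniformly in $\xi$, so the excess cost over $b^*(\xi)$ is $O(\varepsilon)$. In the network of Theorem 2(a), the best continuous forecast therefore has worst-case ratio at least $K$ with $\tau(d+1)-1$ periods. With one more period, the ratio can be made arbitrarily close to $1$.

The penalty assumption cannot be dropped. Theorem 2(b), with $\tau=2$ and $d=1$, gives a counterexample for every even horizon.

## 6. Conclusion

The best input to the fluid model of a newsvendor network has worst-case cost ratio exactly $1+(m-1)/T$, with favorable ties. Producing good inputs continuously is a separate requirement. Under high penalties and a continuous optimal capacity, it can multiply the necessary horizon by $d+1$, and by no more.

These are worst-case results. Example 1 uses an expensive flexible pool and rare customers with large penalties. Theorem 2 concerns the worst feature value. It does not bound the average loss, and it does not cover discontinuous predictors such as trees. We leave open whether the ratio in Theorem 1 can be attained in polynomial time, and what the exact worst-case ratio is for continuous forecasts.

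## Appendix. Omitted Proofs

### A.1. Proofs of Lemma 1 and Remark 1

**Proof of Lemma 1.** Service in excess of demand can be removed. Hence $\ell(b,D)$ is the minimum of $p^\top s$ over $x,s\ge0$ with $Rx+s\ge D$ and $Ax\le b$. The dual maximizes $q^\top D-b^\top y$ over $0\le q\le p$ and $y\ge y(q)$, which proves (i). Treating $b$ as a variable and using $T$ copies of this program gives the dual (D).

By (i), every $b\ge0$ and every feasible $q$ satisfy

$$Tc^\top b+\sum_t\ell(b,\lambda_t)\ \ge\ \sum_tq_t^\top\lambda_t+b^\top\Big(Tc-\sum_ty(q_t)\Big).$$

If both are optimal, the last term must vanish. This proves (ii) and the necessity in (iii).

For sufficiency, write $u_t=y(q_t)$. Let job $j(t,h)$ attain the maximum in $y_h(q_t)$, and let $e_i$ be the $i$th unit vector. As in Algorithm 1 of Er and Liu, set

$$\Lambda^q_t(b)=\sum_h\frac{b_h}{a_{j(t,h)}}\,e_{i(j(t,h))}.$$

For every $b\ge0$,

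$$\ell\big(b,\Lambda^q_t(b)\big)=0,\qquad q_t^\top\Lambda^q_t(b)=b^\top y(q_t).\tag{2}$$

If $q$ certifies $b$, then for the profile $\Lambda^q(b)$ both $b$ and $q$ have objective value $Tc^\top b$. Thus $b$ is optimal. ∎

**Proof of Remark 1.** Write (P2) in standard form, with variables $b$, $x_t$ and slacks. Its constraint matrix does not depend on $c$ or $\lambda$. Up to scaling, it has finitely many circuits, meaning nonzero kernel vectors of minimal support.

Suppose two optimal solutions have different $b$. Their difference is a sum of circuits that agree with it in sign. Each is a feasible direction at the first solution, so each has nonnegative cost. These costs sum to zero, so all are zero. One circuit has $\Delta b\ne0$, and then $c$ lies on the hyperplane $Tc^\top\Delta b=\sum_tp^\top R\,\Delta x_t$. ∎

### A.2. Proof of Lemma 2

**Step 1: An invariant.** Fix $b\in S$. Write $\gamma=\gamma(b)$ and $k_0=\lfloor\rho\rfloor$, and put

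$$\nu(u)=b^{*\top}u,\qquad \kappa(u)=b^\top u+\gamma .$$

Fix a level $\beta>0$. For an integer $k\ge1$ and a number $\theta\ge\beta$, say that $u\in Y$ has *type $(k,\theta)$* if

$$\nu(u)\ge\beta,\qquad\kappa(u)\le k\,\nu(u),\qquad\rho\,\nu(u)-\kappa(u)\ge(\rho-k)\,\theta .\tag{3}$$

Three implications are immediate:

- Type $(k,\theta)$ implies type $(k',\theta)$ for $k'\ge k$.
- If $k\le\rho$, type $(k,\theta)$ implies type $(k,\beta)$.
- If $k>\rho$, type $(k,\beta)$ implies type $(k,\theta)$.

Call $\mathbf u=(u_1,\dots,u_T)$ *$(r,\beta)$-good* if the $u_t$ have types $(k_t,\theta)$ for a common $\theta\ge\beta$, with $\sum_t(k_t-1)\le r$. Lowering $\beta$ preserves goodness. Since $\rho T=T+m-1$, every $(m-1,\beta)$-good tuple satisfies

$$\sum_t\big[(\rho b^*-b)^\top u_t-\gamma\big]\ \ge\ \theta\Big(\rho T-\sum_tk_t\Big)\ \ge\ 0.\tag{4}$$

This is the inequality in the lemma.

**Step 2: Moving one period.** For $z,u\in Y$ and $s\in[0,1]$, define

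$$h_s(u)=\big(\min\{1,2-2s\}\,u\big)\vee\big(\min\{1,2s\}\,z\big).$$

This path runs from $u$ to $z$ within $Y$. Suppose that

$$\kappa(z)\le\nu(z)=\beta .\tag{5}$$

Then $z$ has type $(1,\beta)$. We prove two facts.

- **(F1)** If $u$ has type $(k,\theta)$, and either $\theta=\beta$ or $k>\rho$, then every $h_s(u)$ has type $(k+1,\theta)$.
- **(F2)** If $\nu(u)\ge\beta$ and $b^\top u\le k_0\nu(u)$, then every $h_s(u)$ has type $(k_0+1,\beta)$.

Write $\tilde u=h_s(u)=\mu u\vee\mu'z$, where $\max\{\mu,\mu'\}=1$. Let $\bar\nu=\max\{\mu\nu(u),\mu'\beta\}$. In both facts, $\nu(\tilde u)\ge\bar\nu\ge\beta$. Since $\tilde u\le\mu u+z$, we also have

$$\kappa(\tilde u)\ \le\ \mu\,b^\top u+\kappa(z)\ \le\ \mu\,b^\top u+\beta\ \le\ \mu\kappa(u)+\beta .\tag{6}$$

For (F1), (6) gives $\kappa(\tilde u)\le k\bar\nu+\beta\le(k+1)\nu(\tilde u)$. It remains to check the third inequality in (3). If $k\le\rho$, then $\theta=\beta$ and

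$$\rho\nu(\tilde u)-\kappa(\tilde u)\ \ge\ (\rho-k)\bar\nu-\beta\ \ge\ (\rho-k-1)\beta .$$

If $k>\rho$, then

$$\rho\nu(\tilde u)-\kappa(\tilde u)\ \ge\ \mu\big[\rho\nu(u)-\kappa(u)\big]-\beta\ \ge\ \mu(\rho-k)\theta-\beta\ \ge\ (\rho-k-1)\theta .$$

For (F2), (6) gives $\kappa(\tilde u)\le k_0\bar\nu+\beta$. As $k_0\le\rho$, the calculation for the first case applies with $k_0$ in place of $k$.

**Step 3: Moving all periods.** Define

$$\omega(u)=\min\Big\{1,\ \frac{(\kappa(u)-k_0\nu(u))^+}{\gamma}\Big\}.$$

Divide $[0,1]$ into $2T$ equal stages. In each stage one coordinate moves, with its path parameter increasing linearly.

- In stage $t\le T$, coordinate $t$ follows $h_s(u_t)$ for $0\le s\le\omega(u_t)$. Call its endpoint $u_t'$.
- In stage $T+t$, coordinate $t$ follows $h_s(u'_t)$ for $0\le s\le1$.

Let $H^{b,z}_s(\mathbf u)$ be the tuple at overall time $s$. It is defined whether or not (5) holds. Because $\gamma$ is continuous and positive, it is jointly continuous in $(b,s,\mathbf u)$. Also $H_0^{b,z}(\mathbf u)=\mathbf u$ and $H_1^{b,z}(\mathbf u)=(z,\dots,z)$.

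*Claim. If (5) holds and $\mathbf u$ is $(r,\beta)$-good, then every $H^{b,z}_s(\mathbf u)$ is $(r+1,\beta)$-good.*

Let $(k_t,\theta)$ be types witnessing goodness, and consider stage $t\le T$. If $k_t\le k_0$, then $\omega(u_t)=0$ and nothing moves. Otherwise $k_t\ge k_0+1>\rho$, and by (F1) the moving coordinate has type $(k_t+1,\theta)$. If $\omega(u_t)=1$, it ends at $z$. If $\omega(u_t)<1$, then $b^\top u_t<k_0\nu(u_t)$, so by (F2) it ends with type $(k_0+1,\beta)$.

In all cases, the implications in Step 1 show that $u'_t$ has both type $(k_t,\beta)$ and type $(k_t,\theta)$. During the first $T$ stages, therefore, the common parameter $\theta$ works and only the moving coordinate needs its $k_t$ raised by one.

During the last $T$ stages, use the common parameter $\beta$. The moving coordinate has type $(k_t+1,\beta)$ by (F1), and ends at $z$ with type $(1,\beta)$. This proves the claim.

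**Step 4: Gluing.** Triangulate the $m$-dimensional simplex $S$, with vertices $v_1,\dots,v_J$. Choose $z_l\in Y$ attaining $\Gamma(v_l)$. With $C=\max_{u\in Y}\|u\|$,

$$(b^*-b)^\top z_l\ \ge\ \Gamma(b)-2C\|b-v_l\|.$$

The function $\Gamma-\gamma$ is bounded below by a positive constant on $X$. We can thus take the triangulation so fine that

$$(b^*-b)^\top z_l\ge\gamma(b)\quad\text{whenever }b\in X\text{ and }v_l\text{ lie in a common simplex.}\tag{7}$$

Number the vertices so that $\beta_l=b^{*\top}z_l$ is nonincreasing in $l$. Let $\psi_l$ be the piecewise-linear function equal to $1$ at $v_l$ and $0$ at the other vertices. Put $\chi_l=\psi_l/\max_{l'}\psi_{l'}$. Define

$$\mathbf u^0(b)=(0,\dots,0),\qquad\mathbf u^l(b)=H^{b,z_l}_{\chi_l(b)}\big(\mathbf u^{l-1}(b)\big),\quad l=1,\dots,J.$$

The final map $\mathbf u^J:S\to Y^T$ is continuous.

Fix $b\in X$. It lies on the boundary of $S$, so at most $m$ indices have $\chi_l(b)>0$. For each of them, (7) is exactly (5) with $z=z_l$ and $\beta=\beta_l$. All other indices leave the tuple unchanged.

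Some index $l$ has $\chi_l(b)=1$. After that step the tuple is $(z_l,\dots,z_l)$, which is $(0,\beta_l)$-good. At most $m-1$ nontrivial steps follow, at nonincreasing positive levels. By the claim, $\mathbf u^J(b)$ is $(m-1,\beta)$-good for some $\beta>0$. Inequality (4) completes the proof. ∎

### A.3. Proof of Theorem 1

**Part (A).** If $b^*\in\mathcal B_T$, take $b=b^*$. Otherwise $b^*\ne0$. Moreover, $\mathcal B_T$ contains no strictly positive vector, since its certificate would also certify $b^*$. Thus $X=\mathcal B_T\cap S$ is a compact subset of the boundary of $S$.

By (1), it suffices to find $b\in X$ with $c^\top b+\Gamma(b)\le\rho\,c^\top b^*$. Suppose there is none. By compactness, for some $\varepsilon>0$ the function

$$\gamma(b)=c^\top(\rho b^*-b)+\varepsilon$$

is less than $\Gamma$ on $X$. It is positive on $S$. Apply Lemma 2 and let $\Phi=\frac1T\sum_tu_t$. Then

$$(\rho b^*-b)^\top(\Phi(b)-c)\ge\varepsilon\qquad\text{for all }b\in X.\tag{8}$$

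Map each $b\in S$ to the Euclidean projection of $b+\Phi(b)-c$ onto $S$. This is a continuous self-map of a compact convex set, so Brouwer's theorem gives a fixed point $\bar b$. The projection inequality reads

$$(b'-\bar b)^\top(\Phi(\bar b)-c)\le0\qquad\text{for all }b'\in S.\tag{9}$$

Taking $b'=\rho b^*$ and comparing with (8) shows that $\bar b\notin X$.

On the other hand, (9) says that $\bar b$ maximizes $b'\mapsto b'^\top(\Phi(\bar b)-c)$ over $S$. This function is $0$ at the origin and equals $\rho\,c^\top b^*\,(\Phi_h(\bar b)/c_h-1)$ at the vertex on axis $h$. Put

$$\alpha=\max\Big\{1,\ \max_h\Phi_h(\bar b)/c_h\Big\}.$$

If $\bar b_h>0$, the vertex on axis $h$ must be a maximizer, so $\Phi_h(\bar b)=\alpha c_h$. The vectors $u_t(\bar b)/\alpha$ lie in $Y$ and therefore satisfy Lemma 1(iii) for $\bar b$. Hence $\bar b\in X$, a contradiction.

**Part (B).** Apply (A) to an optimal $b^*$, take expectations, and use $Tc^\top b^*\le L^*$. This gives the upper bound. Example 1 gives the lower bound for $m\ge2$, and for $m=1$ the lower bound is trivial. ∎

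### A.4. Proof of Proposition 1

Let $L_\alpha$ be the objective with costs $\alpha c$, and let $b^*$ minimize $L$. Then

$$L(b)\le L_\alpha(b)\le L_\alpha(b^*)\le\alpha L^*.$$

Apply the duality argument of Lemma 1(ii) to $L_\alpha$, weighting each scenario by its probability. It gives a convex combination $\bar y$ of finitely many points of $Y$ such that $\bar y\le\alpha c$, with equality on the support of $b$.

Represent $(T-m+1)\bar y$ as a nonnegative combination of those points with least total weight. This is a linear program with $m$ equations. A basic optimal solution $\sum_lw_lz_l$ has at most $m$ positive weights, and $\sum_lw_l\le T-m+1$. Hence $\sum_l\lceil w_l\rceil\le T$.

Split each term $w_lz_l$ with $w_l>0$ into $\lceil w_l\rceil$ equal parts, and add zero vectors until there are $T$ vectors. They lie in $Y$ and sum to $T\bar y/\alpha$, so they satisfy Lemma 1(iii). The proof of that lemma constructs the profile. ∎

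### A.5. Proof of Theorem 2

**Step 1: The network.** Set

$$M=\max\{T,\tau(d+1)\},\qquad\delta=\frac1{2M^4},\qquad\eta=M\delta,\qquad N=2KM^6.$$

Note that $M\ge2\tau\ge4$. Let $V=\{0,\dots,d\}\cup\{*\}$. A *label* is a pair $(k,a)\in\{0,\dots,d\}\times\mathbb Z_\tau$. For each $v\in V$, create two kinds of classes.

- There are $N$ *ordinary classes* $(v,s)$, $s=1,\dots,N$, each with penalty $KM^2$.
- There is a *signal class* $(v,k,a)$ for every label with $k\ne v$. Its penalty $\bar p$ is $KM^2$ in case (a) and $\tau$ in case (b).

Let $\Sigma$ be the set of maps $\sigma:\{0,\dots,d\}\to\mathbb Z_\tau$ that are constant outside at most one coordinate. Thus $|\Sigma|\le(d+1)\tau^2$. The pools all have unit rates:

| Pool | Classes served | Cost |
|---|---|---|
| $F_v$, for $v\in V$ | all classes with first index $v$ | $c_F=\tau-\delta$ |
| $E_{v,s}$ | the ordinary class $(v,s)$ | $\delta/M$ |
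| $G_\sigma$, for $\sigma\in\Sigma$ | all signal classes $(v,k,a)$ with $a\ne\sigma(k)$ | $\tau-1$ |

The size is polynomial. In case (a), $M=\tau(d+1)$, so the network does not depend on $T$. It has high penalties at horizon $M$ because $KM^2\ge Mc_F$.

Define $\varphi_*(\xi)=1$ and $\varphi_k(\xi)=\|\xi\|_\infty-\xi_k$. Independently for each period and each $v$, choose one class with first index $v$ uniformly at random and give it demand $\varphi_v(\xi)$. Property 1 holds.

**Step 2: The stochastic optimum.** Let $f_v$ denote the capacity of $F_v$ in $b$. Each ordinary class is chosen with probability at least $1/(N+M)$, and $KM^2/(N+M)\ge\delta/M$. Every unit of the shortfall $(\varphi_v-f_v)^+$ therefore costs at least $\delta/M$ per period for each ordinary class, in dedicated capacity or in expected lost demand. Since $N\delta/M=KM$,

$$L_\xi(b)/T\ \ge\ \sum_v\big[c_Ff_v+KM(\varphi_v-f_v)^+\big].\tag{10}$$

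Let $b^*(\xi)$ buy $\varphi_v(\xi)$ units of each $F_v$ and nothing else. It loses no demand. Since $KM>c_F$ and all capacity costs are positive, (10) shows that it is the unique optimum at any horizon. Moreover,

$$L^*_\xi/T=c_F(d+1)\|\xi\|_\infty\le M\|\xi\|_\infty.$$

Comparing with (10), we obtain

$$L_\xi(b)<KL^*_\xi\quad\Longrightarrow\quad f_*>0,\ \text{ and }\ f_k>0\text{ whenever }\xi_k=0.\tag{11}$$

**Step 3: Corrected profiles exist.** Fix $\xi$ and a horizon $T'\in\{\tau,T\}$. Choose $k$ with $\xi_k=\|\xi\|_\infty$, so that $\varphi_k=0$, and let $r=\lfloor T'/\tau\rfloor$. For each $a\in\mathbb Z_\tau$, give $r$ periods the demand $\sum_{v\ne k}\varphi_ve_{(v,k,a)}$. Give any remaining periods zero demand.

In the periods assigned to $a$, price each class $(v,k,a)$ at $\bar q=T'c_F/(r\tau)$. Set all other prices to zero. We have $\bar q<\bar p$, because $\bar q<2\tau$ in case (a) and $\bar q=c_F$ in case (b).

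The constraints of $F_v$, $v\ne k$, are tight. Each $G_\sigma$ has load $T'c_F(\tau-1)/\tau<T'(\tau-1)$, and all other pools have load zero. The dual value is $T'c_F\sum_v\varphi_v$, which equals the fluid cost of $b^*(\xi)$. So these prices are optimal.

By Lemma 1(ii), every fluid optimum uses only the pools $F_v$ with $v\ne k$. On those pools the objective is

$$\sum_{v\ne k}\big[T'c_Ff_v+r\tau\bar p\,(\varphi_v-f_v)^+\big].$$

As $r\tau\bar p>T'c_F$, its unique minimizer is $f_v=\varphi_v$. This proves property 2.

**Step 4: Structure of the prices.** For a feasible solution $q$ of (D) at horizon $T$, define the weight of label $(k,a)$ in period $t$ by

$$w_t(k,a)=\frac1T\max_{v\ne k}q_{t,(v,k,a)}.$$

Suppose that the constraint of $F_*$ is tight. We prove four statements.

- **(i)** In each period, at most one label has weight greater than $\eta$.
- **(ii)** For some $k$, each label $(k,a)$ has weight at least $M^{-2}$ in some period.
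- **(iii)** If the constraint of $F_k$ is also tight, then $w_t(k,a)<M^{-2}$ for all $t$ and $a$.
- **(iv)** In case (b), every period has a label of weight at least $M^{-2}$.

The constraint of $E_{v,s}$ gives $q_{t,(v,s)}/T\le\delta/M$. Since $T\le M$, tightness of $F_v$ implies

$$\sum_t\max_{k\ne v,\ a}w_t(k,a)\ \ge\ \tau-2\delta .\tag{12}$$

In each period choose one label of largest weight, and call it the *top label*. Let $W(k,a)$ be the sum of $w_t(k,a)$ over the periods with top label $(k,a)$. Let $W=\sum_{k,a}W(k,a)$. By (12) with $v=*$, we have $W\ge\tau-2\delta$. For $\sigma\in\Sigma$, put

$$U_\sigma=W-\sum_kW(k,\sigma(k)),\qquad\bar U_\sigma=\sum_t\max_{(k,a):\,a\ne\sigma(k)}w_t(k,a).$$

The sum $U_\sigma$ counts only the periods whose top label is served by $G_\sigma$. Each period therefore contributes at least as much to $\bar U_\sigma$ as to $U_\sigma$. The constraint of $G_\sigma$ says that $\bar U_\sigma\le\tau-1$.

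The $\tau$ shifts $\sigma+s$, $s\in\mathbb Z_\tau$, belong to $\Sigma$ and omit each label exactly once. Hence $\sum_sU_{\sigma+s}=(\tau-1)W$. This gives $W\le\tau$ and

$$U_\sigma\ge(\tau-1)(\tau-2\delta)-(\tau-1)^2=(\tau-1)(1-2\delta).$$

Consequently,

$$\tau-1-\eta\ \le\ U_\sigma\ \le\ \bar U_\sigma\ \le\ \tau-1\qquad\text{for all }\sigma\in\Sigma.\tag{13}$$

For (i), let $(k,a)$ be the top label of period $t$, and let $(k',a')$ be another label. Take $\sigma(k)=a$ and $\sigma=a'+1$ elsewhere. Period $t$ contributes zero to $U_\sigma$ and at least $w_t(k',a')$ to $\bar U_\sigma$. By (13), $w_t(k',a')\le\eta$.

For (ii), there are at most $M$ labels, so some label has $W(k,a)\ge(2-2\delta)/M$. Applying (13) to two maps that agree and are constant outside $k$ gives $|W(k,a)-W(k,a')|\le\eta$. Thus every $a'$ satisfies

$$W(k,a')\ge(2-2\delta)/M-\eta\ge1/M.$$

There are at most $M$ periods, which proves (ii).

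For (iii), use (12) with $v=k$. By (i), a period whose top label has first coordinate $k$ contributes at most $\eta$. Therefore

$$\tau-2\delta\le W-\sum_aW(k,a)+M\eta.$$

Since $W\le\tau$, we get $\sum_aW(k,a)\le2\delta+M\eta<M^{-2}$. This bounds $w_t(k,a)$ when $(k,a)$ is the top label. Otherwise $w_t(k,a)\le\eta<M^{-2}$.

For (iv), the penalty bound makes every weight at most $\tau/T$. The $T$ top weights sum to at least $\tau-2\delta$. Each is therefore at least $\tau/T-2\delta\ge M^{-2}$.

**Step 5: The obstruction.** Suppose that a continuous forecast violates property 3. Then for every $\xi$, some $b\in\mathcal S(\lambda(\xi))$ has $L_\xi(b)<KL^*_\xi$. Let $Q(\xi)$ be the set of optimal solutions of (D) for $\lambda(\xi)$. By (11) and Lemma 1(ii), every $q\in Q(\xi)$ makes $F_*$ tight, and makes $F_k$ tight if $\xi_k=0$.

The feasible region of (D) is compact, convex and independent of $\xi$. So $Q(\xi)$ is nonempty and convex, and the graph of $Q$ is compact. The sets

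$$Z_{t,k,a}=\{\xi:\ w_t(k,a)\ge M^{-2}\text{ for some }q\in Q(\xi)\}$$

are therefore closed. By (iii), $Z_{t,k,a}$ misses the facet $\{\xi_k=0\}$.

For fixed $t$, these sets are pairwise disjoint. Otherwise, the average of two witnesses would lie in $Q(\xi)$ and give two labels weight at least $M^{-2}/2>\eta$ in period $t$, contrary to (i).

*Case (a).* We use the KKM lemma in the following form: if closed sets $C_0,\dots,C_d$ cover $\Delta_d$ and each $C_k$ misses $\{\xi_k=0\}$, then they have a common point. By (ii), it applies to

$$C_k=\bigcap_{a\in\mathbb Z_\tau}\ \bigcup_{t=1}^TZ_{t,k,a}.$$

At a common point $\xi$, every label $(k,a)$ has a period $t$ with $\xi\in Z_{t,k,a}$. By disjointness, different labels have different periods. Hence $T\ge\tau(d+1)$, a contradiction.

*Case (b).* By (iv), the finitely many disjoint closed sets $Z_{1,k,a}$ cover $\Delta_d$. The simplex is connected, so one of them is all of $\Delta_d$. But each misses a facet, a contradiction. ∎

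### A.6. Proof of Theorem 3

Let $\tilde b(\xi)=(b^*(\xi)-\varepsilon\mathbf 1)^+$. Triangulate $\Delta_d$ so finely that each coordinate of $b^*$ varies by at most $\varepsilon$ on each simplex. Pass to the barycentric subdivision, and color each vertex by the dimension of the face whose barycenter it is. The vertices of any simplex then have distinct colors in $\{0,\dots,d\}$.

Define $\chi_v$ for the vertices $v$ of this subdivision as in Step 4 of the proof of Lemma 2. At every $\xi$, some $\chi_v(\xi)$ equals $1$, and at most one vertex of each color has $\chi_v(\xi)>0$. If $\chi_v(\xi)>0$, the support of $\tilde b(\xi)$ lies in the support of $b^*(v)$.

For each vertex $v$, choose a $\tau$-period certificate $q^v$ for $b^*(v)$. Reserve a separate block of $\tau$ periods for each color. In the block of color $k$, forecast

$$\sum_{v\text{ of color }k}\chi_v(\xi)\,\Lambda^{q^v}\big(\tilde b(\xi)\big).$$

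Forecast zero in all remaining periods. This forecast is continuous. Each block has at most one nonzero term, so by (2) the capacity $\tilde b(\xi)$ serves the whole profile. Its fluid cost is $Tc^\top\tilde b(\xi)$.

Fix $\xi$ and choose $v$ with $\chi_v(\xi)=1$. Use the prices $(T/\tau)q^v$ in the block of its color, and zero prices elsewhere. They satisfy the pool constraints of (D). Those constraints imply $q_{t,i}\le Ta_jc_{h(j)}$ for every job $j$ of class $i$, so the high-penalty condition gives $q_t\le p$.

By (2), the value of these prices is

$$\frac T\tau\,\tilde b(\xi)^\top\sum_{t=1}^\tau y(q^v_t)=Tc^\top\tilde b(\xi),$$

because $q^v$ is tight on the support of $\tilde b(\xi)$. The primal and dual values agree, so $\tilde b(\xi)\in\mathcal S(\lambda(\xi))$. ∎
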